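# On the complexity of the disjunctive cut loop

Claude

*Autonomous unpublished manuscript*

**Abstract** The linear program that separates disjunctive cuts is usually normalized by a weighted sum of its multipliers. Fischetti, Lodi and Tramontani observed that unit weights keep the rank of the cuts low but are sensitive to scaling, and proposed weighting each row by its Euclidean norm. We show that this choice changes the computational nature of the cutting plane loop. We consider bounded programs with a single binary variable, exact arithmetic, separation in the full space, and no cut deletion. With unit weights the loop always stops, and deciding whether it does so within a number of cuts given in binary is EXPTIME-complete for any polynomial-time tie breaking. With Euclidean weights, or those of any other symmetric norm, the bound converges to the optimum, but whether the loop stops is undecidable, even in fixed dimension. Every choice of weights within a constant factor of the row norms admits an infinite run on three variables.

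**Mathematics Subject Classification** 90C11 · 90C60 · 68Q17

## 1 Introduction

Our object is the mixed-integer program

$$\min\{cx:\ \rho_i(x)\ge 0\ \ (i=1,\dots,m),\ \ z\in\{0,1\}\},\tag{1}$$

where $x=(y,z)\in\mathbb R^n$ and the rows $\rho_i(x)=a_ix-b_i$ are rational. We assume that (1) is feasible, that its relaxation $P$ is bounded, and that $0\le z\le1$ appears among the rows. Let $P_0$ and $P_1$ be the faces of $P$ with $z=0$ and $z=1$.

Following Balas [3], an inequality $\gamma(x)\ge0$ is a *disjunctive cut* if the affine function $\gamma$ can be written as

$$\gamma=\sum_i u_i\rho_i-u_0z=\sum_i v_i\rho_i-v_0(1-z),\qquad u,v,u_0,v_0\ge0.\tag{2}$$

Given a point $x^*$ and weights $w_i>0$, the Cut Generating Linear Program (CGLP) maximizes the violation $-\gamma(x^*)$ subject to (2) and the normalization

$$\sum_i w_i(u_i+v_i)+u_0+v_0=1.\tag{3}$$

We call the left-hand side of (3) the *cost* of the multipliers. The CGLP thus maximizes the ratio of violation to cost over the cone (2). The Standard Normalization Condition (SNC) of [4] takes $w_i=1$. The Euclidean Normalization (EN) of Fischetti, Lodi and Tramontani [13], implemented on the tableau by Balas and Bonami [5], takes $w_i=\|a_i\|_2$.

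The *cut loop* finds an optimal vertex $x^*$ of the current LP and stops if $z^*$ is integer. Otherwise it finds an optimal basic solution of the CGLP, appends $\gamma$ to the rows, and repeats. Arithmetic is exact, no cut is deleted, and the CGLP is not projected onto the support of $x^*$. Since (1) can be solved by two LPs, any difficulty in the loop comes from the way cuts are selected.

The experiments in [13] point to a conflict. SNC favors cuts of low rank, but its output depends on how the rows are scaled. EN removes this dependence and loses the bias toward low rank. The same paper shows that rows made redundant by the disjunction can mislead the CGLP. We determine what these effects do to the loop as a whole.

1. If all weights stay within a constant factor of the row norms, the loop can run forever on three variables, and can close the gap arbitrarily slowly (Theorem 5).
2. Under EN, or with the weights of any symmetric norm, it is undecidable whether the loop stops. This holds for programs of fixed dimension that differ in one column (Theorem 7).
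3. Under SNC the loop always stops. With polynomial-time tie breaking, deciding whether it stops within $T$ cuts, for $T$ in binary, is EXPTIME-complete (Theorem 9).

Infinite cutting plane runs are known with two general integer variables; see Cook, Kannan and Schrijver [10], Owen and Mehrotra [19], and Basu et al. [7]. Here the disjunction never changes, every cut is optimal for the full CGLP, and finitely many rank-one cuts describe the integer hull. Finite algorithms such as those of Balas, Ceria and Cornuéjols [6] and Lee [17] restrict the rows used in separation or rely on a lexicographic order. Conforti and Wolsey [9] separate facets almost surely, with a normalization that is not of the form (3).

The closest relatives of our third result concern the simplex method, whose path is PSPACE-complete to predict under certain pivoting rules [1, 12]. A cut loop also keeps its old cuts, and we show that it can use them as a memory of exponential size. We know of no earlier hardness result for predicting the loop under SNC or EN.

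Section 2 records what the two kinds of weights guarantee. Section 3 solves the CGLP exactly on a class of big-M programs and gives the small example. Section 4 proves undecidability, and Sect. 5 treats SNC.

## 2 The weight of a cut

Every generated cut is valid for $P_0$ and $P_1$, so it is redundant on both sides of the disjunction. Whether the CGLP uses it depends on its weight. The following observation applies the exchange argument of [13, Theorem 8].

**Proposition 1** *Let the original rows have fixed weights. Suppose that each cut, stored as the CGLP returns it, either has weight at least 1 or is omitted from later CGLPs. Then every chosen solution is a vertex of the first CGLP, and the loop stops after at most $2^{2m+2}$ cuts. In particular, this holds under SNC.*

*Proof* Assume by induction that all earlier cuts were derived from original rows. A violated cut has $u_0,v_0>0$, so each of its two expressions in (2) costs less than 1. If a later solution gives this cut a positive multiplier, substitute the expression from the same side. This preserves $\gamma$ and lowers the cost, contradicting optimality.

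The chosen solution therefore lies in the face where all cut multipliers vanish, which is the feasible set of the first CGLP. A vertex of this polytope is determined by its support among the $2m+2$ multipliers, and no vertex is chosen twice. □

Weights derived from norms need not meet this condition.

**Definition 2** Let $\Lambda\ge1$ be an integer. A normalization is *$\Lambda$-bounded* if in every round all rows, including cuts, satisfy

$$\|a_i\|_2/\Lambda\ \le\ w_i\ \le\ \Lambda\|(a_i,b_i)\|_2.$$

Within these limits, the weights may depend arbitrarily on the instance, on $x^*$ and on the history of the run.

These normalizations converge, by the usual argument of Kelley [15].

**Proposition 3** *In an infinite run under a $\Lambda$-bounded normalization, the LP values converge to the optimum of (1).*

*Proof* By (2) and (3), the linear part of each cut has norm at most $\Lambda$. Suppose that a subsequence of the LP solutions converges to $\bar x\notin conv(P_0\cup P_1)$. Some fixed multipliers on the original rows separate $\bar x$, and their cost is bounded over all rounds. Along the subsequence, the chosen cuts are therefore eventually violated by at least some $\varepsilon>0$. Later LP solutions satisfy these cuts, so the terms of the subsequence are eventually $\varepsilon/\Lambda$ apart, a contradiction. Hence every limit point lies in $conv(P_0\cup P_1)$, and the claim follows. □

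## 3 When cuts are too cheap

We now show that, on suitable programs, every $\Lambda$-bounded normalization makes the loop propagate bounds one at a time.

### 3.1 Cuts that propagate bounds

A *propagation system* acts on states $d\in\mathbb R^k_+$ through finitely many *rules* $d_{j(i)}\le\alpha_id$. Rule $i$ has a *head* $j(i)$, a vector $\alpha_i\in\mathbb Q^k_+$ that vanishes at the head, and a rational *priority* $\sigma_i>0$. It *reads* the coordinates in the support of $\alpha_i$. *Firing* the rule replaces $d_{j(i)}$ by $\alpha_id$. Its *excess* is

$$V_i(d)=\sigma_i(d_{j(i)}-\alpha_id),$$

and we put $V(d)=\max_iV_i(d)$.

We require $V(d)>0$ for all nonzero $d\ge0$. By compactness there are $\theta\in(0,1]$ and $S\ge1$ such that

$$\sigma_i(1+\|\alpha_i\|_1)\le S\ \text{ for all } i,\qquad \theta\|d\|_\infty\le V(d)\le S\|d\|_\infty .\tag{4}$$

Rule $i$ is *active* at $d$ if $V_i(d)>V(d)/(8\Lambda)$.

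Take a rational initial state $d^0\in[0,1]^k$ and a rational number

$$M\ge 32(k+1)\Lambda^2S^2/\theta.\tag{5}$$

The associated program is

$$\begin{array}{lll}\min & \sum_j y_j-z\\ & y_j+d^0_jz\ge0,\quad M-y_j\ge0 &\text{for all } j,\\ & M(1-z)+\sigma_i(y_{j(i)}-\alpha_iy)\ge0 &\text{for all rules } i,\\ & 0\le z\le1,\quad z\text{ integer.}\end{array}\tag{6}$$

We call a row $y_j+\delta z\ge0$ a *bound* on $j$. In state $d$, a cut *fires* rule $i$ if it is a positive multiple of the bound $y_{j(i)}+(\alpha_id)z\ge0$. Multiplying a row and its weight by the same factor does not change the cuts, so we keep all rows in the forms displayed.

Suppose that all cuts so far have fired active rules, leading to state $d$. The *current* bound on $j$ has $\delta=d_j$, and the older ones have $\delta\in(d_j,1]$. Let $\omega_j$ be the weight of the current bound. Let $\beta_j$ be the minimum, over all bounds on $j$, of the weight plus $\delta$. With $w_i$ the weight of the row of rule $i$, define

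$$\Pi_i=M+w_i+\sigma_i\big(\beta_{j(i)}+\alpha_i(\omega-d)\big).\tag{7}$$

Definition 2 and (5) give

$$0<\omega_j\le2\Lambda,\quad d_j<\beta_j\le3\Lambda,\quad M/\Lambda\le w_i\le2\Lambda M,\quad M\le\Pi_i\le4\Lambda M.\tag{8}$$

**Lemma 4** *Run the loop on (6) with a $\Lambda$-bounded normalization. Suppose that all cuts so far have fired active rules, leading to state $d$. Then the LP has the unique optimal solution*

$$z^*=\frac{M}{M+V(d)},\qquad y^*=-dz^*,\tag{9}$$

*so the loop stops if and only if $d=0$. If $d\ne0$ and no active rule reads the head of an active rule, then the next cut fires a rule that maximizes $V_i(d)/\Pi_i$, and this rule is active.*

*Proof* We omit the argument $d$. The point (9) is feasible. Write any feasible point as $y=-dz+e$ with $e\ge0$. The row of a rule with excess $V$ gives $z\le z^*+S\|e\|_1/M$. The objective equals $\|e\|_1-(1+\|d\|_1)z$, and $M>(k+1)S$. Hence (9) is the unique optimum.

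Now let $d\neq0$ and put $\mu=z^*\max_iV_i/\Pi_i$. By (8), every maximizing rule is active, and

$$\frac{z^*V}{4\Lambda M}\le\mu\le\frac{z^*V}{M}\le\frac{z^*}{2}.\tag{10}$$

*The ratio $\mu$ is attained.* Take a rule $i$ with $V_i>0$ and head $j$. The cut $\gamma=\sigma_i(y_j+(\alpha_id)z)$ has violation $z^*V_i$. On the $v$-side, derive it with multiplier 1 on the rule row, multipliers $\sigma_i\alpha_{il}$ on the current bounds, and $v_0=M$. On the $u$-side, put multiplier $\sigma_i$ on a bound $y_j+\delta z\ge0$ attaining $\beta_j$, and take $u_0=\sigma_i(\delta-\alpha_id)$. The cost is $\Pi_i$.

*No ratio exceeds $\mu$.* Extend each affine function to a linear function of $(y,z,h)$ by multiplying its constant term by $h$. Let $H$ be the set of heads of active rules. Put $\eta_j=-\beta_j$ for $j\in H$ and $\eta_j=\omega_j-d_j$ otherwise, so that $\|\eta\|_\infty\le3\Lambda$. Split $(x^*,1)$ as the sum of

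$$p^0=(\mu\eta,\ \mu,\ 1-z^*),\qquad p^1=(-dz^*-\mu\eta,\ z^*-\mu,\ z^*).$$

We claim that every row $\rho$ of weight $w$ satisfies

$$\rho(p^0)\ge-\mu w,\qquad \rho(p^1)\ge-\mu w.\tag{11}$$

(a) A bound $y_j+\delta z$ has value $\mu(\eta_j+\delta)$ at $p^0$. For $j\in H$ this is at least $-\mu w$, by the definition of $\beta_j$. For $j\notin H$ it is positive.

(b) At $p^1$ the same bound has value

$$(\delta-d_j)(z^*-\mu)-\mu(\eta_j+d_j).$$

This is positive for $j\in H$. For the current bound on $j\notin H$ it equals $-\mu\omega_j$. For an older bound on $j\notin H$, consider the last firing with head $j$. It was made by an active rule in a state $d'\ge d$, so

$$\delta-d_j\ \ge\ \frac{V(d')}{8\Lambda S}\ \ge\ \frac{\theta V}{8\Lambda S^2}\ \ge\ \frac{4\Lambda V}{M}.$$

By (8) and (10), the value of the older bound is nonnegative.

(c) We have $M(1-z^*)=z^*V$. Applying (7) to a maximizing rule gives $z^*V\ge\mu(M+M/\Lambda-3\Lambda S)$. At $p^0$, every rule row therefore has value at least

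$$z^*V-M\mu-3\Lambda S\mu\ \ge\ \mu(M/\Lambda-6\Lambda S)\ >\ 0.$$

(d) At $p^1$, the row of rule $i$ has value

$$M\mu-z^*V_i-\mu\sigma_i(\eta_{j(i)}-\alpha_i\eta).$$

An active rule reads no coordinate of $H$, so its value is $\mu\Pi_i-z^*V_i-\mu w_i$. This is at least $-\mu w_i$, with equality exactly for the maximizing rules. An inactive rule has $z^*V_i\le M\mu/2$ by (10), so its value is at least $\mu(M/2-3\Lambda S)>0$.

(e) The rows $z$, $1-z$ and $M-y_j$ are nonnegative at both points, by (10) and $M\ge3\Lambda$.

This proves (11). Moreover, $z=\mu$ at $p^0$ and $h-z=\mu$ at $p^1$. Evaluating the first expression in (2) at $p^0$ and the second at $p^1$ shows that the violation of any cut is at most $\mu$ times its cost.

*The optimal basic solutions.* In an optimal solution, every row with a positive multiplier attains equality in the corresponding half of (11). Thus $u$ uses only bounds on $H$, while $v$ uses only maximizing rules and current bounds outside $H$. In particular, $\gamma$ has no constant term and no term $y_l$ with $l\notin H$.

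Let $\lambda_i$ be the multipliers of the rule rows. Comparing coefficients gives $v_0=M\sum_i\lambda_i$ and multiplier $\sum_i\lambda_i\sigma_i\alpha_{il}$ on the current bound on $l\notin H$. It also shows that the $u$-multipliers of the bounds on $j\in H$ add up to $\sum_{i:j(i)=j}\lambda_i\sigma_i$. The solution is therefore a sum of solutions of (2), each using one rule row and firing that rule. A basic solution spans an extreme ray of (2), so it fires a single rule. □

### 3.2 Three variables are enough

Bound propagation need not reach its limit in finitely many steps [8]. Lemma 4 transfers this familiar behavior to the CGLP.

*Example 1* For a rational $q\in(0,1)$ and $M=384\Lambda^2/(1-q)$, consider

$$\begin{array}{ll}\min& y_1+y_2-z\\ & y_1+z\ge0,\qquad y_2+qz\ge0,\\ & y_1-qy_2+M(1-z)\ge0,\\ & y_2-qy_1+M(1-z)\ge0,\\ & y_1,y_2\le M,\qquad 0\le z\le1,\quad z\text{ integer.}\end{array}$$

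The inequalities $y_1\ge0$ and $y_2\ge0$ hold on both $P_0$ and $P_1$. These two cuts solve the program, whose optimum is $-1$. □

**Theorem 5** *Under every $\Lambda$-bounded normalization, the loop runs forever on Example 1. After $t$ cuts, at least a fraction $q^t$ of the initial gap remains. Under SNC, the number of cuts is bounded by a constant independent of $q$ and $M$.*

*Proof* The example is program (6) for the rules $d_1\le qd_2$ and $d_2\le qd_1$, with unit priorities and $d^0=(1,q)$. We may take $S=2$ and $\theta=1-q$.

If $\{d_1,d_2\}=\{q^t,q^{t+1}\}$, one rule has excess $q^t(1-q^2)$ and the other has excess 0. By Lemma 4 the first one fires, which gives the same situation with $t+1$ in place of $t$. By (9), the gap after $t$ cuts is

$$\frac{q^t(1+q)(M-1+q)}{M+q^t(1-q^2)},$$

which is at least $q^t$ times its initial value. The last claim is Proposition 1 with $m=8$. □

After the first round, each cut in this run is derived from its predecessor. The $t$-th cut thus has rank $t$ as measured in [13], although it is dominated by a cut obtainable from the original rows.

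## 4 Will the loop ever stop?

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. In this section $w_i=N(a_i)$ for a symmetric norm $N$. Symmetry gives certain rule rows exactly equal weights, and this lets the CGLP carry out exact comparisons.

### 4.1 Computing with averages and minima

A two-counter machine has finitely many states. In each nonhalting state it either increments a counter, or branches on whether a counter is zero and decrements it if it is not. There is a fixed machine $\mathcal M$ for which it is undecidable, given $\nu\in\mathbb N$, whether $\mathcal M$ halts when started with counters $(\nu,0)$ [18]. We let a halting configuration be its own successor.

The *code* $\psi$ of a configuration has a block of three entries for each state. The block of the current state is $(1,2^{-n_1},2^{-n_2})$, where $n_1,n_2$ are the counters, and the other blocks are zero. One more entry, $\psi_0$, equals $-1$ if the machine has halted and $1$ otherwise. Thus $\|\psi\|_\infty=1$.

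A *network* consists of layers $0,\dots,L-1$ of nodes, arranged in a cycle. Each node computes either a fixed rational convex combination of the preceding layer or the minimum of two nodes of that layer. A layer *represents* $\psi$ at scale $\kappa>0$ if, for some real offset $o$, its values are the pairs $o\pm\kappa\psi_i$.

The next lemma combines two known ideas: simulating machines by piecewise linear maps [16], and removing subtraction by a common offset [2].

**Lemma 6** *There are a network with $L\ge2$ and a number $\chi\in(0,1]$ with the following properties. Layer 0 copies layer $L-1$. If layer 0 represents the code of a configuration of $\mathcal M$ at scale $\kappa$, then after one turn around the cycle it represents the code of the successor at scale $\chi\kappa$.*

*Proof* Let $(e,g_1,g_2)$ be the block of a state that tests counter $i$. Then $\zeta=\max\{2g_i-e,0\}$ equals 1 if the state is current and the counter is zero, and equals 0 otherwise. Splitting each entry $g$ of the block into $\min\{g,\zeta\}$ and $g-\min\{g,\zeta\}$ separates the two branches. The next code is linear in these parts and in the remaining blocks. One step of $\mathcal M$ is therefore a fixed composition of rational linear maps and maps that replace one coordinate by its absolute value.

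Let $T$ be a matrix whose rows have $\ell_1$-norm at most an integer $B\ge1$. The numbers $o\pm(\kappa/B)(T\psi)_i$ are fixed convex combinations of the numbers $o\pm\kappa\psi_l$. So a linear map takes one layer.

For an absolute value, one layer copies all nodes and also computes the minimum $g=o-\kappa|\psi_i|$ of a pair. Put $o'=(o+g)/2$. Then

$$o=o'+\tfrac\kappa2|\psi_i|,\qquad g=o'-\tfrac\kappa2|\psi_i|,\qquad \tfrac12(g+o\pm\kappa\psi_l)=o'\pm\tfrac\kappa2\psi_l .$$

Since $o$ is the average of a pair, a second layer represents the result at scale $\kappa/2$. Concatenate these layers and close the cycle with a copy. □

### 4.2 Undecidability

**Theorem 7** *There is a dimension $n$ with the following property. For each $\Lambda$ there is a computable sequence of programs $I_\nu$ of the form (1), with $n$ variables and differing only in the column of $z$, such that the following holds. Let $N$ be any symmetric norm with $\|a\|_2/\Lambda\le N(a)\le\Lambda\|a\|_2$ on $\mathbb R^n$. With weights $w_i=N(a_i)$ and any tie breaking, the loop stops on $I_\nu$ if and only if $\mathcal M$ halts on $\nu$.*

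*Consequently, termination of the loop is undecidable for EN and for every other symmetric norm.*

*Proof* Use one coordinate for each node of the network of Lemma 6, and two further coordinates called $g$ and $0$. This fixes $n$. Let $j^+$ and $j^-$ be the nodes of layer 0 that carry $o+\kappa\psi_0$ and $o-\kappa\psi_0$. Put $\varepsilon=1/(32\Lambda)$ and choose a rational $q$ with $0<q\le\min\{\chi,\varepsilon^2\}$. The rules are as follows.

- *Gate rules.* A node $j$ that computes a convex combination $\pi$ has the rule $d_j\le q\,\pi d$. A node that computes the minimum of $l$ and $l'$ has the rules $d_j\le qd_l$ and $d_j\le qd_{l'}$. The rule of $j^+$ has priority $\varepsilon$, and all other gate rules have priority 1.
- *Guard rule*, with priority 1: $\ d_g\le(1-q^L)\big((1-q)d_{j^+}+qd_{j^-}\big)$.
- *Stop rule*, with priority $\varepsilon$: $\ d_g\le qd_0$.
- *Reset rules*, with priority $8\Lambda$: $\ d_j\le4q^{-L}d_g$ for every $j\ne g$.

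If $d\ge0$ satisfies all rules, the gate rules force all node coordinates to vanish. The guard and reset rules then give $d=0$. Hence this is a propagation system, and we fix $M$ by (5).

Unroll the network into layers $s=L,L+1,\dots$ with values $\xi^s$. Let layer $L$ represent the initial configuration for input $\nu$, with offset $3/4$ and scale $1/4$. All values then lie in $[1/2,1]$. Layer $tL$ represents the code $\psi^t$ of the $t$-th configuration at scale

$$\kappa_t=\chi^{t-1}/4\ \ge\ q^t.$$

We say that *phase $s$ begins* in state $d$ if the nodes hold $q^{s'}\xi^{s'}$ for $s'=s,\dots,s+L-1$, the guard rule holds with equality, and $d_0=0$. Let $I_\nu$ be program (6) whose initial state begins phase $L$. We show that phase $s$ replaces layer $s$ by layer $s+L$, unless it detects that $\mathcal M$ has halted. Put $\tau=q^s$.

*Comparing two rules.* The weight of a bound $y_j+\delta z\ge0$ is $f(\delta)$, for a function $f$ that does not depend on $j$. This function is convex, even and $\Lambda$-Lipschitz. It is therefore nondecreasing for $\delta\ge0$, so $\omega_j=f(d_j)$ and $\beta_j=f(d_j)+d_j$.

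Consider two rules $d_j\le qd_l$ and $d_{j'}\le qd_{l'}$ of equal priority $\sigma$, numbered $i$ and $i'$. By symmetry their rows have equal weights, and (7) gives

$$|\Pi_i-\Pi_{i'}|\le2\Lambda\sigma\big(|d_j-d_{j'}|+q|d_l-d_{l'}|\big).\tag{12}$$

If $V_i>V_{i'}>0$, then $V_i/\Pi_i>V_{i'}/\Pi_{i'}$ holds as soon as

$$M(V_i-V_{i'})>V_{i'}\,|\Pi_i-\Pi_{i'}|.\tag{13}$$

*Updating nodes other than $j^+$.* Until the stop rule fires, all coordinates during phase $s$ are at most $\tau$, and $d_g\ge q^L\tau/4$. So no reset rule has positive excess.

Suppose that some node of layer $s$ other than $j^+$ has not yet been updated. Its rules have excess at least $\tau/2-q^L\tau\ge\tau/4$. Rules of updated nodes have no positive excess. Gate rules of other layers have excess at most $q\tau$. The same bound holds for the guard rule, because $j^+$ has not changed during this phase. The two rules of priority $\varepsilon$ have excess at most $\varepsilon\tau$.

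Thus all active rules belong to nodes of layer $s$, other than $j^+$, that are not yet updated. They read only the preceding layer, so Lemma 4 applies. For the two rules of a minimum node, (12) gives $|\Pi_i-\Pi_{i'}|\le2\Lambda|V_i-V_{i'}|$. Hence (13) holds whenever their excesses differ, and the rule that fires is the one with the smaller right-hand side. Every node therefore receives its correct value. If $L$ does not divide $s$, this completes the phase.

*The halting test.* Let $s=tL$, and suppose that only $j^+$ remains. Its rule has excess at least $\varepsilon\tau/4$. Apart from this rule and the stop rule, all rules have excess at most $q\tau\le\varepsilon^2\tau$ and are inactive. Neither of the two rules reads $j^+$ or $g$, so Lemma 4 applies again.

The excess of the rule of $j^+$ minus that of the stop rule is

$$D=\varepsilon\tau\Big[2(1-q^L)\,q\,\kappa_t\,\psi^t_0+q^L\big(\xi^{tL}_{j^+}-\xi^{(t+1)L}_{j^+}\big)\Big].$$

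Averages and minima stay within the range of their inputs. The second term in brackets is therefore at most $2q^L\kappa_t$ in absolute value. Since $L\ge2$ and $q\le1/4$, the sign of $D$ is that of $\psi_0^t$, and

$$|D|\ \ge\ \varepsilon\tau q\kappa_t\ \ge\ \varepsilon\tau q^{t+1}\ \ge\ \varepsilon\tau^2.$$

Node $j^+$ copies a single node, so (12) applies to these two rules. It bounds the right-hand side of (13) by $4\Lambda\varepsilon^2\tau^2<\varepsilon\tau^2$. Hence the rule of $j^+$ fires if $\psi_0^t=1$, and the stop rule fires if $\psi_0^t=-1$.

In the first case, the guard rule now has excess at least $\tau/4$ and is the only active rule. It fires, and phase $s+1$ begins.

In the second case, $d_g$ becomes 0. From then on $V(d)=8\Lambda\|d\|_\infty$, and only reset rules are active. They read only $g$, so by Lemma 4 each further cut sets one coordinate to zero. The state reaches 0 and the loop stops. □

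### 4.3 Comments

Each step of $\mathcal M$ takes at least one cut. So even among the programs $I_\nu$ on which the loop stops, no computable function of the input size bounds the number of cuts.

The cause is redundancy. If generated cuts are omitted from the CGLP, Proposition 1 shows that the same normalization solves every $I_\nu$ with a number of cuts bounded independently of $\nu$.

One can also keep the cuts in the CGLP, give them weight 1, and use Euclidean weights only for the original rows. This is finite for (1) and independent of the scaling of the input. By Theorem 5, no such remedy can keep all weights within a fixed factor of the row norms.

## 5 Finite, but hard to predict

Under SNC, old cuts never enter a derivation, but they still determine the next LP solution. We use this to store a computation in them.

### 5.1 The cut pool as a memory

Fix a deterministic exponential-time Turing machine and an input. Use one Boolean value for each time, tape position and possible cell content. The usual tableau construction [20] then gives a monotone circuit with gates $1,\dots,G$, where $G$ has polynomially many digits. Each gate is a constant, or the AND or OR of two earlier gates. Its type and inputs are computable in polynomial time, and gate $G$ is true exactly when the machine accepts.

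We evaluate this circuit in two *banks* of cells, numbered $\beta=0,1$, with all cells initially unmarked. An *instruction* has the form

> if cell $a$ of bank $1-\beta$ is unmarked, mark cell $a'$ of bank $\beta$.

Gate $g$ takes three instructions, after which cell $g$ is marked only in the bank given by the value of the gate.

- For an OR gate with inputs $p,p'$, mark cell $g$ of bank 1 if cell $p$ of bank 0 is unmarked, and do the same for $p'$. Then mark cell $g$ of bank 0 if cell $g$ of bank 1 is unmarked.
- For an AND gate, exchange the banks.
- For a constant, test cell 0, which is never marked, and mark cell $g$ of the appropriate bank. Do this three times.

A last instruction marks cell $G+1$ of bank 1 if cell $G$ of bank 0 is unmarked. In total, $G+1$ cells are marked if the machine accepts, and $G$ otherwise. Choose the least $\ell$ with $2^\ell\ge3G+1$, and pad the list with idle instructions, numbering them all $0,\dots,2^\ell-1$.

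We now define a polytope $Y$ with a description of polynomial size. Its coordinates are, in this order, counter bits $t_\ell,\dots,t_0\in[0,1]$, the wires of a Boolean circuit with inputs $t_{\ell-1},\dots,t_0$, and a variable $r\in[0,2]$. The wires lie in $[0,1]$ and obey the standard linear constraints for NOT and AND, which determine them whenever the inputs are binary.

On input $i$, the circuit outputs for each bank $\beta$ the bits $A_{\beta j}$ of the cell addressed by instruction $i$ and their complements $\bar A_{\beta j}$, for $0\le j<\ell$. It also outputs a flag $f_\beta$, equal to 0 if $\beta$ is the bank to be written and to 1 otherwise. Idle instructions have $f_0=f_1=1$ and address cell 0.

For $J\subseteq\{0,\dots,\ell-1\}$, and for each cell $a\in\{0,1\}^\ell$ of each bank $\beta$, consider the inequalities

$$t_\ell+\sum_{j\in J}t_j\ge1,\tag{14}$$

$$r+f_\beta+2t_\ell+2\sum_{j:a_j=0}A_{\beta j}+2\sum_{j:a_j=1}\bar A_{\beta j}\ge2.\tag{15}$$

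The *score* of (14) at a point is its violation divided by $4\ell-|J|$. The score of (15) is its violation divided by $5\ell$. The *pool process* repeatedly takes the lexicographic minimum of $Y$ subject to the inequalities collected so far and adds an inequality of highest score. It stops when none is violated.

**Lemma 8** *At every step of the pool process, the inequality of highest score is unique. The process adds $2^\ell+G+1$ inequalities if the machine accepts, and $2^\ell+G$ otherwise.*

*Proof* Let $C_i$ be inequality (14) with $J$ the set of zero bits of $i$; this is a cut of Dantzig's type [11]. Call a cell marked if its inequality (15) is in the pool.

Suppose that the inequalities of type (14) in the pool are $C_0,\dots,C_{i-1}$, where $i\le2^\ell$. We claim that the counter of the lexicographic minimum is the binary expansion of $i$. This expansion satisfies each $C_{i'}$ with $i'<i$, because of the highest bit in which $i$ and $i'$ differ. All inequalities (15) can be met with $r=2$. Conversely, let bit $j$ of $i$ be 1. Take the number $i'$ that agrees with $i$ above position $j$, has 0 at $j$, and has ones below. Once the higher counter bits agree with $i$, inequality $C_{i'}$ forces $t_j=1$. This proves the claim.

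Let $i<2^\ell$. Among the inequalities (14), only those whose set $J$ consists of zero bits are violated, each by 1. So $C_i$ alone has the highest score among them, and this score lies in $[1/(4\ell),1/(3\ell)]$.

An inequality (15) can be violated only if its cell is addressed by instruction $i$, and its violation is then $2-f_\beta-r$. We have $r=0$ if both addressed cells are unmarked, and $r\ge1$ otherwise.

Thus violation 2 occurs exactly when instruction $i$ should mark a new cell, and only for that cell. The score is then $2/(5\ell)>1/(3\ell)$, so the cell is marked. All other inequalities (15) have score at most $1/(5\ell)<1/(4\ell)$. The process therefore executes instruction $i$ and then adds $C_i$. When $i=2^\ell$ we have $t_\ell=1$, and nothing is violated. □

### 5.2 From the pool to one disjunction

The pool process can be viewed as Benders decomposition with a normalization of the kind proposed in [14]. It remains to make the CGLP reproduce it.

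**Theorem 9** *Given a program (1) and an integer $T$ in binary, it is EXPTIME-hard to decide whether the loop under SNC stops after at most $T$ cuts, however ties are broken. The problem is EXPTIME-complete if ties are broken deterministically in time polynomial in the size of the current LP.*

*Proof* By Proposition 1 there are at most exponentially many cuts. Each comes from a vertex of the first CGLP and has polynomial encoding length. The loop can therefore be simulated in exponential time.

For hardness we use the standard fact that vertices and suitably scaled extreme rays of a rational polyhedron have encoding length polynomial in the dimension and in the largest encoding length of a defining inequality [21, Chap. 10]. All constants chosen below can be computed in polynomial time from these bounds.

*The program.* Let $y$ be the coordinate vector of $Y$. Homogenize the inequalities of $Y$ by multiplying their right-hand sides by $z$, and add $z\ge0$. Call these the *homogeneous rows*. Keep the rows $y_j\ge0$ as they are, and scale all other homogeneous rows to have $\ell_1$-norm less than 1.

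Introduce free variables $s_j$ and $s_{\beta j}$, for $0\le j<\ell$ and $\beta=0,1$. For each pair $(g_i,k_i)$ in the table, put $\hat g_i=g_i/k_i$ and add the *linking row*

$$(1-z)+\hat g_i/M\ge0.$$

| $g_i$ | $k_i$ |
|---|---|
| $t_j-s_j$ | $1$ |
| $-s_j$ | $2$ |
| $t_\ell+\sum_js_j-z$ | $2\ell$ |
| $2A_{\beta j}-s_{\beta j}$ | $1$ |
| $2\bar A_{\beta j}-s_{\beta j}$ | $1$ |
| $r+f_\beta+2t_\ell+\sum_js_{\beta j}-2z$ | $4\ell$ |
| $0$ | $1$ |

The resulting polyhedron is bounded and contains the origin.

Choose $c\ge0$, with geometrically decreasing entries, so that its unique minimizer over $Y$ and any set of inequalities (14)–(15) is the lexicographic minimum. Choose $K\ge1+\max_Ycy$. The objective is to minimize $cy-Kz$. The number $M$ is chosen last.

A *certificate* is a vector $\lambda\ge0$ with $\|\lambda\|_1=1$ such that $\sum_i\lambda_i\hat g_i$ does not involve the variables $s$. Its score at $\eta\in Y$ is minus the value of this form at $(y,z)=(\eta,1)$.

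One extreme certificate uses only the zero form. Every other one takes one of the three long forms and, for each $j$, one of the two forms that cancel its $j$-th variable $s$, with $\lambda_i$ proportional to $k_i$. The chosen $k_i$ add up to $4\ell-|J|$ or to $5\ell$. These certificates thus give exactly the inequalities (14)–(15), with the scores defined above. Let $W(\eta)\ge0$ be the highest score of a certificate.

Assume by induction that the cuts so far are positive multiples of the homogenized inequalities of the pool. Let $Y'$ be the part of $Y$ that satisfies the pool, and let $\eta^*$ be its lexicographic minimum. Let $\lambda^*$ be an extreme certificate attaining $W^*=W(\eta^*)$, and write

$$\sum_i\lambda_i^*\hat g_i=\pi y-\pi_0z.$$

Then $\pi\ge0$, $\pi_0\ge0$ and $\|\pi\|_1+\pi_0\le2$.

*The LP solution.* If $z=0$, then $y=0$ and the objective is 0. If $z>0$, then $y=z\eta$ with $\eta\in Y'$. By Farkas' lemma, the linking rows have a solution $s$ exactly when $M(1-z)\ge zW(\eta)$. The LP therefore amounts to maximizing

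$$\frac{K-c\eta}{M+W(\eta)}\qquad\text{over }\eta\in Y'.$$

For sufficiently large $M$ of polynomial encoding length, the inequality

$$(K-c\eta^*)\,\pi(\eta-\eta^*)<M\,c(\eta-\eta^*)$$

holds at every vertex $\eta\ne\eta^*$ of every such $Y'$. By linearity it holds on $Y'\setminus\{\eta^*\}$. Since $W^*-W(\eta)\le\pi(\eta-\eta^*)$, the unique maximizer is $\eta^*$. Every optimal LP solution thus satisfies

$$y^*=z^*\eta^*,\qquad M(1-z^*)=z^*W^*.$$

The loop stops exactly when $W^*=0$, as does the pool process.

*The cut.* Suppose $W^*>0$. By Lemma 8, $\lambda^*$ is the only certificate of highest score. By Proposition 1, we need only consider multipliers on original rows.

Write the multipliers of the linking rows as $Mu'$ and $Mv'$. The constant terms in (2) give $v_0=M(\|v'\|_1-\|u'\|_1)$. The rest of (2) becomes

$$\sum_i(v'_i-u'_i)\hat g_i=\sum_{i\text{ homogeneous}}(u_i-v_i)\rho_i-u_0z,\qquad\|u'\|_1\le\|v'\|_1.\tag{16}$$

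This cone does not depend on $M$. The cost is $2M\|v'\|_1+R$, where $R$ is the sum of $u_0$ and all multipliers of homogeneous rows. A violated cut has $v_0>0$, so we may scale its multipliers to $\|v'\|_1=1$.

The violation is at most

$$v_0(1-z^*)=(1-\|u'\|_1)z^*W^*.$$

If $u'=0$, then $v'$ is a certificate and the violation is at most $z^*$ times its score. By the bounds on encoding length, there is a number $\delta>0$ of polynomial encoding length, independent of $M$ and of the round, with the following property. Every violated extreme ray of (16) with $(u',v')\ne(0,\lambda^*)$ has violation at most $(1-\delta)z^*W^*$. Its cost is at least $2M$.

Now take $(u',v')=(0,\lambda^*)$, the $u$-multipliers $\pi_j$ on the rows $y_j\ge0$, and $u_0=\pi_0$. This gives the cut $\pi y-\pi_0z\ge0$, with violation $z^*W^*$ and cost at most $2M+2$. Hence, if $M>1/\delta$, every optimal basic solution has $(u',v')=(0,\lambda^*)$.

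For any such solution, evaluate (16) at $y=(1,\dots,1)$ and $z=-1$. The rows $y_j$ have value 1 there, and all other homogeneous rows have absolute value less than 1. So $R\ge\|\pi\|_1+\pi_0$, with equality only if $v$ vanishes on the homogeneous rows. The solution just constructed attains both this minimum cost and the maximum violation, so every optimal solution attains equality. Its cut is therefore a positive multiple of $\pi y-\pi_0z\ge0$, which completes the induction.

By Lemma 8, the loop stops after at most $T=2^\ell+G$ cuts exactly when the machine rejects. Since EXPTIME is closed under complement, the theorem follows. □

By the time hierarchy theorem, no polynomial-time algorithm computes the length of an SNC run, and this needs no unproved assumption. Yet each program in the reduction is solved by the single rank-one cut $t_\ell\ge z$. That cut is available from the first round, and SNC selects it last.
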